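# On the size of multipliers in aggregated linearizations of the quadratic binary optimization problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how large the multipliers must be when an explicit linearization of the quadratic unconstrained binary optimization problem (QUBO) is aggregated into a prescribed number of constraints. Punnen and Kaur showed that $2n$ general constraints can be reached with unit multipliers, whereas classical Diophantine aggregation reaches one constraint with very large multipliers. We determine the trade-off between these extremes. When all products are present and the product variables may be binary, $(\frac23+o(1))n$ equations with multipliers $0,\pm1$ are sufficient, and this number is necessary. With integer multipliers of size at most $n^{\beta}$, the number is $(\frac{2}{3+2\beta}+o(1))n$. For a single equation, the best multipliers have size $n^{(1+o(1))n}$. For a general cost matrix, the answer is given in terms of the degree sequence of its support graph. Our models are precise, are constructed in polynomial time, and can be given the LP relaxation value of the standard linearization. The lower bounds hold for precise as well as optimality restricted models, with arbitrary additional variables.

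## 1 Introduction

Let $Q=(q_{ij})$ be a symmetric $n\times n$ matrix with zero diagonal, let $\mathbf c\in\mathbb R^n$, and put $R_i=\{j:q_{ij}\ne0\}$. The *quadratic unconstrained binary optimization problem* (QUBO) is

$$\text{Maximize }\ \sum_{i=1}^n\sum_{j\in R_i}q_{ij}x_ix_j+\sum_{i=1}^nc_ix_i\qquad\text{Subject to: }\ \mathbf x\in\{0,1\}^n .$$

The support graph of $Q$ has edge set $E=\{\{i,j\}:q_{ij}\neq0\}$ and degrees $d_i=|R_i|$. A variable that occurs in no product can be treated separately, so we assume that $d_1\ge d_2\ge\dots\ge d_n\ge1$. We call $Q$ *dense* if $d_i=n-1$ for all $i$. All logarithms are to base 2.

An *explicit linearization* of QUBO is a mixed integer linear program (MILP) with a variable $y_e$ representing $x_ix_j$ for each edge $e=\{i,j\}$. Its *general constraints* are the constraints other than bounds and integrality restrictions on single variables. The standard linearization GW of Glover and Woolsey [10] has three general constraints per product. An aggregated form of it goes back to Glover and Woolsey [9] and Goldman [11]. Punnen and Kaur [19] studied such aggregations systematically. They obtained a model with $2n$ general constraints which is valid for any positive multipliers, and in particular for unit multipliers.

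If the variables are integers, the aggregation can be continued until one equation is left [16, 17]. The obstacle, emphasized in [19], is the size of the multipliers. For dense $Q$, the usual positional aggregation gives multipliers of size $2^{\Theta(n^2)}$ when applied to GW, and of size $n^{(2+o(1))n}$ when applied to the $2n$ constraints of [19]. It is therefore natural to ask how far below $2n$ one can go with small multipliers, and how fast the multipliers must grow after that point. To the best of our knowledge, this question has not been considered before.

The answer is expressed through the quantities

$$\Lambda_m=\sum_{i>m}\log(1+d_i),\qquad \lambda=\Lambda_0/n .$$

Note that $1\le\lambda\le\log n$. We show that an explicit linearization with $m$ general constraints, in which the product variables have integer coefficients of absolute value at most $U$, must satisfy

$$m\log(U\sqrt n)\ \ge\ \Lambda_m-n\log(6\lambda).$$

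Conversely, for large $n$ and $m\le n$, such a model is obtained by aggregating GW with multipliers of absolute value at most $U$ whenever

$$m\log(U\sqrt n)\ \ge\ \Lambda_m+7n .$$

These conditions determine the least $m$ asymptotically whenever $\lambda\to\infty$. For dense $Q$ and $U=1$, they give $m=(\frac23+o(1))n$.

Let us indicate the earlier work on which we build. Aggregation of general integer programs into few equations is studied in [18]. Exponential lower bounds for a single aggregating equation are due to Veselov and Shevchenko [21] and Veselov [20]. The latter argument, like ours, shows that many partial sums of coefficients are distinct. It uses one feasible point, whereas we select a different point $\mathbf x$ for each possible coincidence of sums. Bounding the number of distinct sums by their variance is familiar from coin weighing [8].

Knop, Pilipczuk and Wrochna [14] used the detecting matrices of Lindström [15] and of Cantor and Mills [5] to shorten systems of equations by a logarithmic factor. Applied to GW with dense $Q$, this leaves $\Theta(n^2/\log n)$ equations. We need matrices with small entries and no short integer null vector, where "short" may mean entries of order $n$. The Bombieri–Vaaler form of Siegel's lemma limits what is possible here, and Beck [4] proved non-constructively that this limit is attained up to a constant. Kilic, Sima and Bruck [13] gave explicit matrices for null vectors with entries bounded by a constant, and related constructions appear in Alon and Vu [3]. Our matrices combine Lindström's use of the Möbius transform with positional arithmetic.

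## 2 A basic explicit model in equality form

For each edge $e=\{i,j\}$, introduce slack variables $u_{ij},u_{ji},w_e$ in the three constraints of GW. This gives the model

$$\text{EQ:}\qquad\text{Maximize }\ \sum_{e=\{i,j\}\in E}2q_{ij}y_e+\sum_{i=1}^nc_ix_i$$

subject to

$$\rho_{ij}:=y_e+u_{ij}-x_i=0,\qquad \rho_{ji}:=y_e+u_{ji}-x_j=0,\qquad \sigma_e:=x_i+x_j-y_e+w_e-1=0\tag{1}$$

for all $e=\{i,j\}\in E$, with all variables binary. For each binary $\mathbf x$, the unique solution of (1) is

$$y_e=x_ix_j,\quad u_{ij}=x_i(1-x_j),\quad u_{ji}=(1-x_i)x_j,\quad w_e=(1-x_i)(1-x_j).\tag{2}$$

The model EQ has $3|E|$ general constraints and $n+4|E|$ binary variables. An *aggregation* of EQ replaces (1) by linear combinations of these equations. The numbers used in the combinations are its *multipliers*.

Our lower bounds apply to a much wider class of models. Besides $\mathbf x\in\{0,1\}^n$ and $\mathbf y=(y_e)$, we allow any finite number of further variables $\mathbf z$. Each component of $\mathbf y$ and $\mathbf z$ may be integer or continuous and may have bounds. The general constraints may be equations or inequalities, and the objective may be any linear function. If a model has two variables for the same product, one of them is regarded as part of $\mathbf z$. Let $\mathbf y(\mathbf x)$ denote the vector of products $x_ix_j$, $\{i,j\}\in E$. We formalize the two classes of [19] as follows.

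- A model is *precise* if every binary $\mathbf x$ extends to a feasible solution and every feasible solution has $\mathbf y=\mathbf y(\mathbf x)$.
- A model is *optimality restricted* if, for every fixed binary $\mathbf x$, an optimal solution exists and every optimal solution has $\mathbf y=\mathbf y(\mathbf x)$.

The second definition refers to every $\mathbf x$ because any $\mathbf x$ can be made optimal by a suitable choice of $\mathbf c$.

Let $U$ be a positive integer. A model has *weight at most $U$* if the coefficients of $\mathbf y$ in its general constraints are integers of absolute value at most $U$. The coefficients of $\mathbf x$ and $\mathbf z$ and the right-hand sides are not restricted. An aggregation of EQ with integer multipliers in $[-U,U]$ has weight at most $3U$. Thus a lower bound on the weight is, up to a factor of 3, a lower bound on the multipliers.

## 3 Linearization by aggregation with bounded multipliers

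We aggregate in two stages. The first stage forms one sum for each variable $x_i$ and one further sum. The second stage combines these sums, using the fact that they take integer values in short ranges.

### 3.1 The first stage

Writing $e$ for $\{i,j\}$, define

$$v_0=\sum_{e\in E}(\rho_{ij}+\rho_{ji}+\sigma_e)=\sum_{e\in E}(y_e+u_{ij}+u_{ji}+w_e-1),$$

$$v_i=\sum_{j\in R_i}(\rho_{ij}-\rho_{ji}-\sigma_e)=\sum_{j\in R_i}(y_e+u_{ij}-u_{ji}-w_e-2x_i+1),\qquad i=1,\dots,n .$$

For any binary values of the variables, these are integers satisfying

$$|v_0|\le3|E|,\qquad |v_i|\le 3d_i\quad(i=1,\dots,n).\tag{3}$$

**Lemma 1.** *A binary vector satisfies (1) if and only if $v_0=v_1=\dots=v_n=0$.*

*Proof.* Only sufficiency needs proof. Put $\xi_i=2x_i-1$. Since $\xi_i^2=1$, we have $\sum_{i=1}^n\xi_iv_i-v_0=\sum_{e\in E}\phi_e$, where

$$\phi_e=(\xi_i+\xi_j-1)y_e+(\xi_i-\xi_j-1)u_{ij}+(\xi_j-\xi_i-1)u_{ji}-(\xi_i+\xi_j+1)w_e-1 .$$

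For each of the four values of $(x_i,x_j)$, the variable that equals 1 in (2) has coefficient $+1$ in $\phi_e$. The other three variables have coefficients $-1,-1,-3$ in some order. Hence $\phi_e\le0$, with equality only when (2) holds for $e$. If all the $v_i$ vanish, then $\sum_e\phi_e=0$, and so (2) holds for every edge. ∎

Note that an equation

$$h_0v_0+h_1v_1+\dots+h_nv_n=0\tag{4}$$

is an aggregation of (1). For $e=\{i,j\}$, the multipliers of $\rho_{ij}$, $\rho_{ji}$ and $\sigma_e$ are respectively

$$h_0+h_i-h_j,\qquad h_0-h_i+h_j,\qquad h_0-h_i-h_j.\tag{5}$$

These numbers are also the coefficients of $u_{ij}$, $u_{ji}$ and $w_e$ in (4). The coefficient of $y_e$ is $h_0+h_i+h_j$, and that of $x_i$ is $-2d_ih_i$.

### 3.2 The multiplier matrix

Let us now construct the matrix for the second stage. In the next lemma, no bound is imposed on the first $m$ unknowns. They act as carries in a positional representation of the others. We will assign them to the vertices of largest degree, which is why these vertices are missing from $\Lambda_m$.

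**Lemma 2.** *Let $m$ and $W$ be positive integers, and let $b_1,\dots,b_s$ be positive integers not exceeding $b$. Suppose that*

$$\sum_{j=1}^sb_j\ \le\ m\log(W\sqrt m)-4m-b(\log m+2)^2.\tag{6}$$

*Then there is an $m\times(m+s)$ matrix $H$ with entries in $\{0,1,\dots,W\}$ having the following property. If $\mathbf t$ is an integer vector with $H\mathbf t=\mathbf 0$ and $|t_{m+j}|<2^{b_j}$ for $j=1,\dots,s$, then $\mathbf t=\mathbf 0$.*

*Proof.* Let $K=\lceil\log m\rceil$. Index the rows by the family $\mathcal F$ of sets $S\subseteq\{0,\dots,K-1\}$ with $\sum_{k\in S}2^k<m$. This family has $m$ members and is closed under taking subsets. A column is a function $g$ on $\mathcal F$, and its Möbius transform is

$$\hat g(T)=\sum_{S\subseteq T}(-1)^{|T\setminus S|}g(S),\qquad T\in\mathcal F .$$

We use the following observation.

$$\text{If }g(S)\text{ depends only on }S\cap T,\text{ then }\hat g(T')=0\text{ for all }T'\not\subseteq T.\tag{7}$$

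Indeed, for $k\in T'\setminus T$, the terms for $S$ and $S\cup\{k\}$ cancel.

*Elementary columns.* Put $\beta(T)=\lfloor\log W\rfloor+\max\{|T|-2,0\}$. For each integer $c$ with $0\le c\le2^{\beta(T)}$, we define a column $g_{T,c}$ that has entries in $\{0,\dots,W\}$, depends only on $S\cap T$, and satisfies $\hat g_{T,c}(T)=c$.

If $|T|\le1$, let $g_{T,c}(S)=c$ when $T\subseteq S$, and $0$ otherwise.

If $|T|\ge2$, let $\kappa$ be the largest element of $T$. There are $2^{|T|-2}$ sets $P\subseteq T$ such that $\kappa\in P$ and $|T\setminus P|$ is even. Choose integers $c_P\in[0,W]$ for these sets with sum $c$. Let $g_{T,c}(S)=c_P$ if $S\cap T$ is one of these sets $P$, and $0$ otherwise. Further, let $g^-_T(S)=1$ if $S\cap T=T\setminus\{\kappa\}$, and $0$ otherwise. Then $\hat g^-_T(T)=-1$. Note that $g_{T,c}(S)=0$ when $\kappa\notin S$, and $g_T^-(S)=0$ when $\kappa\in S$.

*Blocks.* Partition $\mathcal F$ into blocks by putting together the sets that have the same size and the same largest element. The empty set forms a block by itself, as does each singleton. There are at most $1+K(K+1)/2\le(\log m+2)^2$ blocks. The *capacity* of a block is the sum of $\beta(T)$ over its members.

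At least $(m-2^k)/2$ members of $\mathcal F$ contain a given $k<K$. Since $2^K<2m$, we get $\sum_{T\in\mathcal F}|T|\ge\frac12m\log m-m$. The total capacity is therefore at least

$$m(\log W-1)+\left(\tfrac12m\log m-m\right)-2m=m\log(W\sqrt m)-4m .$$

Assign the indices $j=1,\dots,s$ to the blocks in turn, giving $j$ the size $b_j$ and moving to the next block when the next index does not fit. Each block that is left behind has less than $b$ units of unused capacity. By (6), all indices are assigned.

*The matrix.* Consider a block $T_1,\dots,T_p$. Let $\beta$ be the common value of $\beta(T_l)$, and let $B=2^\beta$. We associate the first $m$ columns of $H$ with the members of $\mathcal F$. The column of $T_l$ is

$$g_{T_l,B}+g^-_{T_{l+1}}\quad\text{for }l<p,\qquad\text{and}\qquad g_{T_p,B}\quad\text{for }l=p .$$

The sets in a block have the same largest element. Hence the two summands have disjoint supports, and all entries lie in $\{0,\dots,W\}$.

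For an index $j$ assigned to this block, let $o_j$ be the sum of the sizes of the earlier indices assigned to it. Then $o_j+b_j\le p\beta$. Write $o_j=(l_j-1)\beta+r_j$ with $1\le l_j\le p$ and $0\le r_j<\beta$. Column $m+j$ of $H$ is $g_{T_{l_j},\,2^{r_j}}$.

*Verification.* Let $\mathbf t$ be as in the statement, and write $t_T$ for the component belonging to the column of $T$. We treat the blocks in decreasing order of the size of their sets. Consider the block $T_1,\dots,T_p$, and assume that all components belonging to blocks of larger sets are zero.

Apply the Möbius transform at $T_l$ to the equation $H\mathbf t=\mathbf 0$. By (7), an elementary column built on a set $T\neq T_l$ with $|T|\le|T_l|$ contributes nothing. Hence

$$B\,t_{T_l}-t_{T_{l-1}}+\sum_{j:\ l_j=l}2^{r_j}t_{m+j}=0,\qquad l=1,\dots,p,\tag{8}$$

where $j$ ranges over the indices assigned to this block and $t_{T_0}$ means $0$. Multiplying (8) by $B^{l-1}$ and summing over $l$ gives

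$$2^{p\beta}\,t_{T_p}+\sum_j2^{o_j}t_{m+j}=0 .$$

Suppose that some $t_{m+j}$ in this sum is non-zero, and take the first such $j$. Every other term is divisible by $2^{o_j+b_j}$. Thus $2^{b_j}$ divides $t_{m+j}$, contrary to $|t_{m+j}|<2^{b_j}$. So all these components vanish, and (8) gives $t_{T_1}=\dots=t_{T_p}=0$ successively. This completes the proof. ∎

### 3.3 The combined aggregation

**Theorem 3.** *There is an absolute constant $n_0$ for which the following holds. Let $n\ge n_0$ and $1\le m\le n$, and suppose that*

$$m\log(U\sqrt n)\ \ge\ \Lambda_m+7n.\tag{9}$$

*Then EQ has an aggregation AG$(m,U)$ with $m$ equations and the same binary solutions as EQ. Its multipliers, and the coefficients of all the variables $y,u,w$, are integers in $[-U,U]$. In particular, AG$(m,U)$ is a precise linearization of QUBO of weight at most $U$.*

*Proof.* In applying Lemma 2, we give $v_i$ the size $\lceil\log(3d_i+1)\rceil\le\log(1+d_i)+\log6$, and we give $v_0$ the size $\lceil\log(3|E|+1)\rceil$. By (3), the required bounds on the unknowns hold at every binary point. All sizes are $O(\log n)$, so the last term of (6) is $O(\log^3n)$. We also use the inequality $\frac k2\log\frac nk\le0.3n$ for $1\le k\le n$. The constants implied below are absolute.

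First suppose that $U\ge3$, and put $W=\lfloor U/3\rfloor\ge U/5$. Take $v_1,\dots,v_m$ as the unbounded unknowns and $v_{m+1},\dots,v_n,v_0$ as the bounded ones. The left side of (6) is at most

$$\Lambda_m+(n-m)\log6+O(\log n).\tag{10}$$

By (9), the right side of (6) is at least

$$\Lambda_m+7n-0.3n-(4+\log5)m-O(\log^3n).$$

Since $\log 6<4+\log5<6.4$, condition (6) holds for large $n$. Let $H$ be the resulting matrix, and let AG$(m,U)$ consist of the equations $H(v_1,\dots,v_n,v_0)^T=\mathbf 0$. By Lemmas 2 and 1, these have the same binary solutions as (1). Each equation has the form (4) with integers $0\le h_i\le U/3$. The bounds on the multipliers and coefficients follow from (5) and the sentences after it.

Now suppose that $U\le2$. For large $n$, (9) implies $m\ge3$. Apply Lemma 2 with $m-2$ rows and $W=1$. Take $v_1,\dots,v_{m-2}$ as the unbounded unknowns and $v_{m-1},\dots,v_n$ as the bounded ones. The left side of (6) is again bounded by (10), and the right side is at least

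$$\Lambda_m+7n-0.3n-5m-O(\log^3n).$$

So (6) holds for large $n$, and we obtain a $0$–$1$ matrix $H=(h_{ri})$. Let AG$(m,U)$ consist of the $m$ equations

$$v_0=0,\qquad \frac12\sum_{i=1}^nv_i=0,\qquad \sum_{i=1}^n\Big(h_{ri}-\frac12\Big)v_i=0\quad(r=1,\dots,m-2).$$

They imply $H(v_1,\dots,v_n)^T=\mathbf 0$, and Lemmas 2 and 1 apply as before. The equation $v_0=0$ has all multipliers equal to 1. The other equations have the form (4) with $h_0=0$ and $h_i=\pm\frac12$ for $i\geq 1$. Hence all multipliers, and all coefficients of $y,u,w$, belong to $\{0,\pm1\}$. ∎

The model AG$(m,U)$ has $n+4|E|$ binary variables and is constructed in time polynomial in $n$ and $\log U$. The coefficient of $x_i$ has absolute value at most $d_iU$. A factor of order $d_i$ occurs in the same place in the unit-weight models of [19]. Since the binary solutions of EQ are preserved, any side constraints on $\mathbf x$ can be appended unchanged.

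It may be noted that the multipliers can be made positive, as they are in [19]. For $U=1$, adding twice the equation $v_0=0$ to each of the other equations gives an equivalent system with all multipliers in $\{1,2,3\}$.

## 4 Lower bounds for precise and optimality restricted models

Let us now show that (9) is nearly necessary. Throughout this section, we fix a precise or optimality restricted model with $m$ general constraints and weight at most $U$. Let $\mathbf a_e\in\mathbb Z^m$ be the column of $y_e$ in these constraints.

Partition $\{1,\dots,n\}$ into two sets $I$ and $J$. For each $j\in J$, choose $k_j\ge0$ distinct edges $e_{j1},\dots,e_{jk_j}$ joining $j$ to $I$. Define the partial sums

$$\mathbf s_j(\tau)=\sum_{l=1}^{\tau}\mathbf a_{e_{jl}},\qquad \tau=0,1,\dots,k_j .$$

**Lemma 4.** *The vectors $\sum_{j\in J}\mathbf s_j(\tau_j)$, where $0\le\tau_j\le k_j$ for $j\in J$, are pairwise distinct.*

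*Proof.* Suppose that two different choices $\tau$ and $\tau'$ give the same vector. Define $\Delta\in\{0,\pm1\}^E$ by

$$\Delta_{e_{jl}}=+1\ \text{ if }\tau'_j<l\le\tau_j,\qquad \Delta_{e_{jl}}=-1\ \text{ if }\tau_j<l\le\tau'_j,$$

and $\Delta_e=0$ otherwise. Each chosen edge has exactly one end in $J$, so $\Delta$ is well defined. We have $\Delta\ne\mathbf 0$ and $\sum_e\Delta_e\mathbf a_e=\mathbf 0$. Interchanging $\tau$ and $\tau'$ changes the sign of $\Delta$. We may therefore assume that adding $\Delta$ to $\mathbf y$ does not decrease the objective function.

Put $x_i=1$ for all $i\in I$. For $j\in J$, put $x_j=1$ if $\tau_j<\tau'_j$, and $x_j=0$ otherwise. Then $y_e(\mathbf x)=1$ whenever $\Delta_e=-1$, and $y_e(\mathbf x)=0$ whenever $\Delta_e=+1$. Thus $\mathbf y(\mathbf x)+\Delta$ is a $0$–$1$ vector different from $\mathbf y(\mathbf x)$.

Take a feasible solution $(\mathbf x,\mathbf y(\mathbf x),\mathbf z)$. In the optimality restricted case, take one that is optimal for this $\mathbf x$. Adding $\Delta$ to $\mathbf y$ leaves the value of every general constraint unchanged. It also respects the bounds and integrality restrictions, since each $y_e$ takes both of the values 0 and 1 in feasible solutions. The new solution is thus feasible, and it is optimal for $\mathbf x$ in the optimality restricted case. But it has $\mathbf y\neq\mathbf y(\mathbf x)$, a contradiction. ∎

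We use the standard entropy bound for an integer-valued random variable $X$ with finite variance [7]:

$$\operatorname{Ent}(X)\le\tfrac12\log\big(2\pi e(\operatorname{Var}X+\tfrac1{12})\big).\tag{11}$$

It follows by adding to $X$ an independent uniform variable on $[0,1]$ and comparing with the normal distribution of the same variance.

**Lemma 5.** *If $t\ge1$ and $k_j\le t$ for all $j\in J$, then $\sum_{j\in J}\log(1+k_j)\le m\log(3tU\sqrt n)$.*

*Proof.* Choose the $\tau_j$ independently and uniformly, and let $\mathbf X=\sum_j\mathbf s_j(\tau_j)$. By Lemma 4, the entropy of $\mathbf X$ is $\sum_j\log(1+k_j)$.

A fixed coordinate of $\mathbf s_j(\tau_j)$ lies in an interval of length $tU$, so its variance is at most $t^2U^2/4$. Each coordinate $X_r$ of $\mathbf X$ therefore satisfies $\operatorname{Var}X_r+\frac1{12}\le nt^2U^2/3$. Since $2\pi e/3<9$, inequality (11) gives $\operatorname{Ent}(X_r)\le\log(3tU\sqrt n)$. The entropy of $\mathbf X$ is at most the sum of the entropies of its $m$ coordinates, and the result follows. ∎

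**Theorem 6.** *Every precise or optimality restricted linearization of QUBO with $m$ general constraints and weight at most $U$ satisfies*

$$m\log(U\sqrt n)\ \ge\ \Lambda_m-n\log(6\lambda)\tag{12}$$

*and*

$$m\log(3Un^{3/2})\ \ge\ \Lambda_0/4.\tag{13}$$

*Proof.* Fix an integer $t\ge1$. Put $\delta_j=\min\{d_j,t\}$ and $L=\sum_{j=1}^n\log(1+\delta_j)$, and choose $R'_j\subseteq R_j$ with $|R'_j|=\delta_j$. Place each vertex in $I$ independently with probability $p>0$. For $j\in J$, choose the edges from $j$ to $R'_j\cap I$.

The number $k_j=|R'_j\cap I|$ is binomial with parameters $\delta_j$ and $p$, and is independent of the event $j\in J$. Taking expectations in Lemma 5 gives

$$(1-p)\sum_{j=1}^n\mathbb E\log(1+k_j)\ \le\ m\log(3tU\sqrt n).\tag{14}$$

To prove (12), we may assume that $m<n$, since otherwise $\Lambda_m=0$. Take $t=d_{m+1}$, so that $L=m\log(1+t)+\Lambda_m$. We have

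$$\mathbb E\,\frac1{1+k_j}=\frac{1-(1-p)^{\delta_j+1}}{p(1+\delta_j)}\le\frac1{p(1+\delta_j)} .$$

Jensen's inequality then gives $\mathbb E\log(1+k_j)\ge\log(p(1+\delta_j))$. Take $p=1/\lambda$. Since $L\le n\lambda$, the left side of (14) is at least

$$(1-p)(L-n\log\lambda)\ \ge\ L-n-n\log\lambda .$$

Consequently,

$$m\log(1+t)+\Lambda_m-n\log(2\lambda)\le m\log(3tU\sqrt n).$$

Cancelling $m\log t$ and using $m\log3\le n\log3$, we obtain (12).

To prove (13), take $t=n$ and $p=\frac12$. By concavity, $\log(1+k_j)\ge(k_j/d_j)\log(1+d_j)$. Hence the left side of (14) is at least $\Lambda_0/4$. ∎

Let us also explain why our models use binary product variables and slack variables.

Suppose that $\mathbf y$ is continuous. Then the columns of the edges at vertex 1 are linearly independent. Otherwise, the proof of Lemma 4 applies with $I=\{1\}$, a small real dependency $\Delta$, and $x_j=1$ exactly for the other ends of edges with $\Delta_e<0$. Thus $m\ge d_1$ for every $U$, and Theorem 3 cannot hold for dense $Q$ with continuous $\mathbf y$.

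Suppose instead that a precise model has only the variables $\mathbf x$ and $\mathbf y$, and that $E$ is a perfect matching. For each edge, consider the point with $\mathbf y=\mathbf 0$ and with $x_i=1$ exactly at the two ends of that edge. These points are infeasible, but the midpoint of any two of them is the midpoint of two feasible points. Hence $n/2$ inequalities are needed, as in Chvátal and Hammer [6]. With slack variables, Theorem 3 gives $O(n/\log n)$ equations for the same $Q$, already for $U=1$.

## 5 Comparison of the bounds

Let $M(Q,U)$ be the least number of general constraints in a precise or optimality restricted linearization of weight at most $U$. Since AG$(m,U)$ is precise, the estimates below also hold if only precise models are admitted. Define

$$\mu(Q,U)=\min\{m:\ m\log(U\sqrt n)\ge\Lambda_m\}.$$

**Theorem 7.** *For all sufficiently large $n$, all $Q$ and all $U$,*

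$$|M(Q,U)-\mu(Q,U)|\ \le\ 1+\frac{3\max\{7,\log(6\lambda)\}}{\lambda}\,\mu(Q,U).$$

*Thus $M=(1+o(1))\mu+O(1)$ as $\lambda\to\infty$, uniformly in $U$. Further, without any assumption on $\lambda$,*

$$M(Q,U)=\Theta\!\left(\left\lceil\frac{\Lambda_0}{\log(nU)}\right\rceil\right).$$

*Proof.* Put $\ell=\log(U\sqrt n)$ and $\psi(m)=m\ell-\Lambda_m$. Increasing $m$ by one increases $\psi$ by at least $\ell$. For large $n$ we have $\psi(n)=n\ell\ge7n$. Hence Theorem 3 applies with $m=\min\{n,\mu+\lceil7n/\ell\rceil\}$, and

$$M\le\mu+\lceil7n/\ell\rceil .$$

By (12), $\psi(M)\ge-n\log(6\lambda)$, and so

$$\mu\le M+\lceil n\log(6\lambda)/\ell\rceil .$$

Finally, $\mu\ell\ge\Lambda_\mu\ge n\lambda-\mu\log n$ and $\log n\le2\ell$. These give $n/\ell\le3\mu/\lambda$, which proves the first assertion.

For the last assertion, the upper bound follows from $\mu\le\lceil\Lambda_0/\ell\rceil$, $n\le\Lambda_0$ and $\ell\ge\frac12\log(nU)$. The lower bound follows from (13). ∎

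For example, if the support graph is $d$-regular, then

$$\mu=\left\lceil\frac{n\log(1+d)}{\log\big((1+d)U\sqrt n\big)}\right\rceil .$$

When $d=n^{\theta+o(1)}$ and $U=n^{\beta+o(1)}$, for fixed $0<\theta\le1$ and $\beta\ge0$, we get

$$M=\left(\frac{2\theta}{1+2\theta+2\beta}+o(1)\right)n .$$

The dense case can be stated more precisely.

**Theorem 8.** *Let $Q$ be dense and let $n$ be sufficiently large. Then*

$$M(Q,1)=\frac{2n}3+O\!\left(\frac{n\log\log n}{\log n}\right).$$

*For $1\le m\le n$, the least weight $U^*$ attainable with $m$ general constraints satisfies*

$$(6\log n)^{-n/m}\;n^{\,n/m-3/2}\ \le\ U^*\ \le\ \left\lceil128^{\,n/m}\;n^{\,n/m-3/2}\right\rceil .$$

*Proof.* Here $\lambda=\log n$, $\Lambda_m=(n-m)\log n$ and $\mu(Q,1)=\lceil2n/3\rceil$. The first assertion follows from Theorem 7. The second is obtained by solving (12) and (9) for $U$. ∎

The table below lists some values for dense $Q$.

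| General constraints | Least size of the multipliers |
|---|---|
| $1$ | $n^{(1+o(1))n}$ |
| a fixed number $k$ | $n^{(1+o(1))n/k}$ |
| $n/4$ | $n^{5/2+o(1)}$ |
| $2n/5$ | $n^{1+o(1)}$ |
| $n/2$ | $n^{1/2+o(1)}$ |
| $(2/3+\epsilon)n$, for fixed $\epsilon>0$ | $1$ |

## 6 Linear programming relaxations

For an MILP model $P$, let $\operatorname{OBJ}(\overline P)$ be the optimal value of its LP relaxation. The value $\operatorname{OBJ}(\overline{GW})$ is the roof duality bound [1, 12]. In [19], this bound is retained by taking optimal dual variables as multipliers, with a perturbation when some of them are zero.

Our multipliers are already committed to another purpose. We can instead place the dual variables in the objective function, a standard Lagrangian device (see, for example, [2, 12]). The relaxation $\overline{EQ}$ is $\overline{GW}$ with slack variables, and the bounds $u_{ij},w_e\le1$ are redundant in it. Let $\mathbf r$ be the vector of the expressions $\rho_{ij},\rho_{ji},\sigma_e$, and let $\boldsymbol\pi$ be an optimal vector of dual variables for the equations $\mathbf r=\mathbf 0$ of $\overline{EQ}$. Let AG$^{\pi}(m,U)$ be obtained from AG$(m,U)$ by subtracting $\boldsymbol\pi^T\mathbf r$ from the objective function.

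**Theorem 9.** *Under the hypotheses of Theorem 3, AG$^{\pi}(m,U)$ is a precise linearization of QUBO, and its LP relaxation has value $\operatorname{OBJ}(\overline{GW})$.*

*Proof.* Every feasible binary solution has $\mathbf r=\mathbf 0$, so its objective value is unchanged. The feasible region of the LP relaxation contains that of $\overline{EQ}$, on which the two objective functions agree. The value is therefore at least $\operatorname{OBJ}(\overline{GW})$. On the other hand, this region is contained in the unit cube. By LP duality, the maximum of the modified objective function over the unit cube is $\operatorname{OBJ}(\overline{EQ})=\operatorname{OBJ}(\overline{GW})$. ∎

Thus the trade-off in Theorems 7 and 8 is unchanged if the roof duality bound is also required.

## Conclusion

In this paper, we have determined the trade-off between the number of general constraints and the size of the multipliers in explicit linearizations of QUBO. The result is asymptotically exact when the average of $\log(1+d_i)$ tends to infinity, and exact up to a constant factor for every support graph. For dense problems, multipliers $0,\pm1$ reach $(\frac23+o(1))n$ constraints and no fewer. Additional variables, optimality restrictions and models that do not arise by aggregation give no asymptotic improvement.

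Our results are asymptotic. With $U=1$, condition (9) requires $n\ge2^{14}$, and we have not tested the models computationally. The necessary condition (12) and the sufficient condition (9) differ by $O(n\log(2\lambda))$. We do not know whether this gap can be reduced to $O(n)$, which would give the best multipliers within a constant factor whenever $m$ is proportional to $n$. The trade-off when the coefficients of $\mathbf x$ are also bounded by $U$ is another open question.
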